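# Imitating Fair Abstention without Group Labels: Tight Bounds on the Harm

Claude

*Autonomous unpublished manuscript*

## Abstract

The FAN method of Yin et al. builds a fair abstaining classifier in two stages. An integer program (IP), which sees labels and groups, makes decisions on the training set. A surrogate then learns these decisions from the features. The known guarantees cover only the first stage. We determine what can be guaranteed for the second, when the features determine the protected attribute but the surrogate is not told which attribute is protected.

Consider demographic parity with abstention budget $\delta$ and no-harm slack $\eta$. We give a randomized surrogate that needs only a finite list of candidate groups. Up to sampling error, it inherits the parity and abstention rates of any feasible IP solution, and multiplies each group's baseline error by at most $1+\eta+2/(1-\delta)$. As the disparity tolerance tends to zero, no surrogate can guarantee a smaller constant, even for optimal IP solutions.

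When the IP returns the true labels, a factor tending to $2$ is still unavoidable in this limit, at every abstention rate below one. On the same instances, a group-aware rule does no harm and hardly abstains. Under equal opportunity and equalized odds, no finite factor suffices to improve on random abstention in the worst case. These last two bounds hold for every tie-breaking rule in the IP once the number of candidate attributes is exponentially large.

## 1 Introduction

A classifier that may pass some cases to a human has an extra way to satisfy a fairness constraint. Yin et al. [1] use this freedom to pursue fairness with *no harm*: no group's error on the decided cases should exceed its error under a given baseline classifier.

Their method, FAN, first solves an IP that chooses which training predictions to withhold or flip (Stage I). It then trains surrogate models to reproduce these choices from the features (Stage II). They analyze the feasibility of Stage I and leave the gap between the stages to experiments.

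One might hope that a better surrogate would close this gap. We show that part of it is independent of the architecture, the loss and the sample size. We call a learner an *imitator* if, like the surrogates of FAN, it receives features and Stage I decisions but is not told the protected attribute. Assuming that the features determine this attribute, we prove the following.

- **A Guarantee for Stage II.** Under demographic parity, an imitator with a finite list of candidate groups achieves the harm factor $1+\eta+2/(1-\delta)$, up to sampling error.
- **A Matching Lower Bound.** For small disparity tolerance, no imitator guarantees a smaller factor for all optimal IP solutions.
- **Harm from a Perfect Stage I.** If the IP returns the true labels, the best factor tends to $2$ as the tolerance vanishes, however large the abstention budget below one.
- **No Transfer of Error-Rate Parity.** Under equal opportunity and equalized odds, an imitator with any finite harm factor can be held to the disparity of random abstention, in the limit.

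| Notion | Stage I output | Test abstention budget | Best harm factor as tolerance $\to0$ | Theorems |
|---|---|---|---|---|
| Demographic parity | worst optimal solution | $\delta$ | $1+\eta+\frac2{1-\delta}$ | 3.1, 4.1(a) |
| Demographic parity | worst feasible solution | any in $[\delta,1)$ | $1+\eta+\frac2{1-\delta}$ | 3.1, 4.1(b) |
| Demographic parity | true labels | any in $[0,1)$ | $2$ | 3.1, 4.2 |
| Equal opportunity, equalized odds | true labels | any in $[0,1)$ | none finite | 4.4 |

*Table 1: What an imitator can guarantee. No harm means factor $1$.*

### 1.1 Related Work

**Fair Abstention.** Canetti et al. [2] use deferral to equalize error rates. Schreuder and Chzhen [3] derive the optimal abstaining rule under a conditional form of demographic parity. Both give the learner the groups, so our lower bounds do not apply to them.

The closest negative result is due to Charusaie and Samadi [4, Proposition F.2]. They show that deterministic per-sample deferral labels need not determine the optimal deferral rule. We quantify such a loss under fairness and no-harm constraints, for every imitator, and match it with an algorithm.

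**Learning from Edited Labels.** Editing training labels to obtain fairness goes back to Kamiran and Calders [5]. Sohn et al. [6] study downstream fairness when the features are transformed as well. In our setting only the labels carry information from Stage I.

**Sampling Instead of Thresholding.** Jalal et al. [7] show that posterior sampling is the only way to obtain conditional proportional representation for unknown groups in image reconstruction. They also show that their analogue of equal error rates cannot be obtained for unknown groups. Nakkiran and Bansal [8] observe that interpolating classifiers behave like posterior samplers. That sampling at most doubles the Bayes error is the classical bound of Cover and Hart [9]. Our algorithm is multiaccuracy boosting [10, 11], used as in outcome indistinguishability [12].

These ideas underlie our upper bounds. The main new content is the lower bounds, which allow approximate parity and abstention and identify the constants.

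## 2 Preliminaries and Overview

Let $(X,Z,Y)$ denote the features, the group and the binary label. There are finitely many groups, and $Z$ is a function of $X$. Write $p(x)=P(Y=1\mid X=x)$. A fixed baseline predicts $b(X)\in\{0,1\}$, with group errors $e_z=P(b(X)\ne Y\mid Z=z)$.

A *rule* maps each $x$ to a distribution on $\{0,1,\bot\}$, where $\bot$ means abstention. For its output $\hat Y$, put

$$\mathrm{acc}_z=P(\hat Y=1\mid z),\qquad \mathrm{cov}_z=P(\hat Y\neq\bot\mid z),\qquad \mathrm{err}_z=P(\hat Y=1-Y\mid z).$$

The *selective error* of group $z$ is $\mathrm{err}_z/\mathrm{cov}_z$.

We measure disparity as in [1], without conditioning on non-abstention. It is the largest difference between two groups in:

- $\mathrm{acc}_z$, for demographic parity (DP);
- $P(\hat Y=1\mid Y=1,z)$, for equal opportunity (EOp);
- either $P(\hat Y=1\mid Y=1,z)$ or $P(\hat Y=0\mid Y=0,z)$, for equalized odds (EOd).

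A rule **meets the target $(\varepsilon,\delta,\Gamma)$ within $\kappa$** if its disparity is at most $\varepsilon+\kappa$ and, for all $z$,

$$\mathrm{cov}_z\ge1-\delta-\kappa,\qquad \mathrm{err}_z\le\Gamma e_z\,\mathrm{cov}_z+\kappa.$$

We omit "within $\kappa$" when $\kappa=0$. We call $\Gamma$ the *harm factor*.

The idea behind the lower bounds is as follows. Suppose that the labels already satisfy parity but the Bayes classifier does not. Then Stage I has nothing to repair, and its output does not reveal whose acceptance rate is too high. To be fair for every plausible attribute, the imitator must accept in proportion to $p(x)$. This adds false positives to the baseline's false negatives. We choose the instance so that positive and negative predictions then have the same error rate, and abstention cannot help.

## 3 Method

### 3.1 Problem Formulation

**Stage I.** Given $N$ i.i.d. samples, Stage I outputs decisions $T\in\{0,1,\bot\}^N$. These encode the abstention and flip variables of [1]. Let $\hat P$ and $\hat E$ denote sample frequencies and averages. For $\delta\in[0,1)$ and $\eta\ge-1$, the program IP-Main of [1], which we write $\mathrm{IP}(\varepsilon,\delta,\eta)$, is

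$$\begin{aligned}
\min_T\quad&\hat P(T=1-Y)\\
\text{s.t.}\quad&\text{the empirical disparity of }T\text{ is at most }\varepsilon,\\
&\hat P(T=\bot\mid z)\le\delta\quad\text{for all }z,\\
&\hat P(T=1-Y\mid z)\le(1+\eta)e_z\,\hat P(T\ne\bot\mid z)\quad\text{for all }z.
\end{aligned}$$

Whenever $T=Y$ is feasible, it is optimal. The Prediction Adjustment step of [1] leaves this solution unchanged.

**Stage II.** An *imitator* is any randomized algorithm that maps $(x_n,T_n)_{n\le N}$ to a rule. It may know the baseline, the parameters, and a list of candidate groups containing the true ones. In our lower bounds it may even know the law of $(X,Y)$. It is not given the values $z_n$, and is not told which candidates are the true groups.

### 3.2 A Sampling Surrogate

Let $\mathcal G$ be a fixed list of $m$ indicator functions of $x$ that includes the indicator of each group. A *cell* is a function $c(x)=g(x)\,1[b(x)=i]$ with $g\in\mathcal G$ and $i\in\{0,1\}$. Fix a step size $\alpha$.

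1. Let $q(x)$ be uniform on $\{0,1,\bot\}$ for every $x$.
2. Look for a cell $c$, an output $a$ and a sign $\sigma$ with $\sigma\,\hat E\big[c(X)(1[T=a]-q_a(X))\big]>\alpha$. If there is one, add $\sigma\alpha c(x)$ to $q_a(x)$, project each $q(x)$ onto the probability simplex, and repeat this step.
3. On a new input $x$, *sample* the output from $q(x)$.

Define
$$\Gamma^*=1+\eta+\frac{2}{1-\delta}.$$

**Theorem 3.1 (Guarantee under Demographic Parity).** *Suppose every group has probability at least $\mu$. Let $0<\alpha<\mu$, $\beta\in(0,1)$ and $N\ge\alpha^{-4}\ln(16m/\beta)$. The algorithm makes at most $\alpha^{-2}$ updates. With probability at least $1-\beta$, simultaneously for all feasible solutions $T$ of $\mathrm{IP}(\varepsilon,\delta,\eta)$ under DP, its rule meets $(\varepsilon,\delta,\Gamma^*)$ within $8\Gamma^*\alpha/\mu$.*

The solution $T$ may depend on the whole sample in any way. If $T=Y$ is feasible, it is also feasible with $\delta=0$ and $\eta=-1$, so the theorem gives the factor $2$.

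## 4 Theoretical Analysis: Limits of Stage II

This section addresses one question.

**Can any imitator, with any amount of data, do less harm than the sampling surrogate?**

All proofs are in Appendix A.

### 4.1 Hard Instances

A *template* is a finite distribution of $(V,Z,Y)$ in which $Y$ and $Z$ are independent given the *type* $V$. From a template and an integer $M$, build the features

$$X=(V,W_1,\dots,W_M).$$

Given $V$, the $W_j$ are independent copies of $Z$, and they are independent of $Y$. In *world $j$*, the protected attribute is $W_j$. The law of $(X,Y)$ is the same in all $M$ worlds. The baseline is always the Bayes classifier $1[p(V)\ge1/2]$.

A *relabeling* is a possibly randomized procedure that computes $T$ from the labeled sample and the world. It **blocks a target with overhead $L$** if there are constants $\kappa>0$ and $C$, independent of $N$ and $M$, such that:

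> For every $N$, every $M$ and every imitator, there is a world in which the learned rule meets the target within $\kappa$ with probability at most $CL/M$.

With overhead $1$, a fixed number of candidate attributes defeats every imitator at every sample size. Below, "with high probability" means with probability tending to one as $N\to\infty$, uniformly over $M$ and the worlds.

### 4.2 Demographic Parity

**Theorem 4.1 (Optimality of $\Gamma^*$).** *Fix $\delta\in[0,1)$, $\eta\ge-1$ and $\Gamma<\Gamma^*$, and consider DP.*

*(a) There is a three-group template with the following property for all sufficiently small $\varepsilon>0$. Some relabeling is an optimal solution of $\mathrm{IP}(\varepsilon,\delta,\eta)$ with high probability, and blocks $(\varepsilon,\delta,\Gamma)$ with overhead $(N+1)^2$.*

*(b) For every $\delta'<1$, there is a three-group template with the following property for all sufficiently small $\varepsilon>0$. Some relabeling is a feasible solution of $\mathrm{IP}(\varepsilon,\delta,\eta)$ with high probability, and blocks $(\varepsilon,\delta',\Gamma)$ with overhead $1$.*

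Take $M=N^3$. Then the slack in Theorem 3.1 tends to zero, while every imitator's worst-case chance of achieving the factor $\Gamma$ tends to zero. So $\Gamma^*$ is the exact constant. For $\delta=0.1$ and $\eta=0$, it is about $3.22$.

### 4.3 A Perfect Stage I

Theorem 4.1 uses solutions that edit labels. We now let Stage I return the true labels, and we track the tolerance. For $0<\xi<1$, define

$$\psi(\xi)=\big(\sqrt{1+\xi}-\sqrt{2\xi}\big)^2.$$

This function tends to $1$ as $\xi\to0$.

**Theorem 4.2 (Harm versus Tolerance).** *Consider DP. Let $\delta'\in[0,1)$ and $0<\varepsilon<(1-\delta')/2$, and put $\xi=\varepsilon/(1-\delta')$.*

*(a) There is a two-group template with equal base rates in which:*

- *for all $\delta$ and $\eta$, the relabeling $T=Y$ is optimal for $\mathrm{IP}(\varepsilon,\delta,\eta)$ with high probability;*
- *it blocks $(\varepsilon,\delta',\Gamma)$ with overhead $1$, for every $\Gamma<1+\psi(2\xi)$;*
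- *a rule that knows $Z$ meets $(0,\sqrt\xi,1)$.*

*(b) For every law of $(X,Y)$, one rule computed from $p(x)$ meets $(\varepsilon,\delta',1+\psi(\xi))$ for every baseline and every attribute with equal base rates.*

*(c) If $\delta'=0$, there is a template for which the first two claims of (a) hold with $\psi(2\xi)$ replaced by $\psi(\varepsilon)$. So (b) is exact in this case.*

The rule in (b) abstains by a coin flip. In the worst case, therefore, choosing carefully where to abstain is worth at most a doubling of the tolerance. For $\varepsilon=0.01$ and $\delta'=0.1$, the best factor lies between $1.64$ and $1.74$.

**Example 4.3.** Two candidate attributes already show the effect. Group $A$ has probability $10/19$. Of its members, 55% have $p=1/11$ and 45% have $p=1$. In group $B$, half have $p=0$ and half have $p=1$. Both base rates are $1/2$, so Stage I may return $T=Y$.

The baseline has error 5% on $A$ and none on $B$. It accepts 45% of $A$ and 50% of $B$. Abstaining on 5% of $B$, all with $p=1$, gives exact parity and no harm.

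The individuals with $p=1$ form two feature values of equal probability, one in each group. Let a second attribute exchange these two values. Suppose a rule has exact parity and no errors on $B$ under both attributes. Averaging the rule over the two values preserves these properties, so inequality (4) in the appendix applies with $\varepsilon=0$. It shows that, under at least one attribute, $\mathrm{err}_A\ge\mathrm{cov}_A/11$. The selective error rises from 5% to over 9%, at any positive coverage.

### 4.4 Equal Opportunity and Equalized Odds

Yin et al. prove that the IP is always feasible under EOp and EOd. Indeed, $T=Y$ satisfies both notions for every attribute, and for that reason it says nothing about which attribute is protected.

**Theorem 4.4 (No Finite Factor).** *Consider EOp or EOd. For every $\Gamma<\infty$, $\delta'<1$ and $\rho\in(0,1)$, there is a two-group template whose baseline has a small disparity $\gamma>0$, and in which:*

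- *the relabeling $T=Y$ is optimal for all IP parameters, with high probability;*
- *it blocks $\big(\rho(1-\delta')\gamma,\ \delta',\ \Gamma\big)$ with overhead $1$;*
- *a rule that knows $Z$ meets $(0,\gamma,1)$.*

Following the baseline and abstaining with probability $\delta'$ on everyone already meets $((1-\delta')\gamma,\delta',1)$. Since $\rho$ can be arbitrarily close to one, no imitator can guarantee a fixed fractional improvement on this.

### 4.5 Tie-Breaking in Stage I

The IP usually has many optimal solutions, and Stage I could choose among them to signal the attribute. The next result measures how much editing such a signal requires.

**Theorem 4.5 (Edits Needed to Reveal the Attribute).** *Let $1\le K\le N$.*

*(a) In the templates of Theorems 4.2(a) and 4.4, every relabeling with $T_n\neq y_n$ for at most $K$ samples blocks the same targets with overhead $(6N/K)^K$.*

*(b) In the template of Theorem 4.2(a), suppose $K\le\delta N/3$ and $M\le(N/(3K))^K$. There is a relabeling with at most $K$ edits such that, with high probability, it is optimal and an imitator recovers the world from it.*

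When $T=Y$ is feasible, every optimal solution has no errors and hence makes at most $\delta N$ edits. So for $\delta>0$, no tie-breaking rule helps once $M$ is much larger than $(6/\delta)^{\delta N}$. Part (b) shows that a condition of this kind is necessary.

### 4.6 The Role of the Disparity Measure

DP as defined in [1] treats an abstention like a rejection. The factor $2$ depends on this choice.

**Proposition 4.6 (Abstention as Half an Acceptance).** *Measure disparity by $P(\hat Y=1\mid z)+\frac12P(\hat Y=\bot\mid z)$. Consider the rule that outputs the Bayes label with probability $|2p(x)-1|$ and abstains otherwise. For every baseline and every attribute with equal base rates, it has zero disparity, does no harm, and abstains on at most a fraction $2e_z$ of group $z$.*

This rule is a relative of Hellman's nearest-neighbor rule with a reject option [13].

## 5 Conclusion

For surrogates that are not told the protected attribute, we have determined which guarantees of FAN's integer program can reach unseen data in the worst case. Demographic parity and the abstention rate transfer, at the exact harm factor $1+\eta+2/(1-\delta)$ for vanishing tolerance. Equal opportunity and equalized odds do not transfer at any finite factor.

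In the instances of Theorems 4.2(a) and 4.4, knowing the attribute removes the harm entirely. This argues for giving Stage II the group labels and the constraints themselves.

Two questions remain open. For positive abstention budgets, Theorem 4.2 leaves a factor of two inside $\psi$. We also have not optimized the sample size in Theorem 3.1.

## A Proofs

### A.1 Notations

Most templates use the types $0,u,1,*$, where $u\in(0,1/2)$ and

$$p(0)=0,\qquad p(u)=u,\qquad p(1)=p(*)=1.$$

We describe a group by its distribution over types. Groups are equally likely unless stated otherwise.

A *type rule* depends only on $V$. On type $v$, it outputs $1$ with probability $a_v$ and $0$ with probability $r_v$.

Several templates contain a group $B$ with positive mass on types $0$ and $1$ and no other types. Then $e_B=0$, so a type rule that meets a target with finite $\Gamma$ has

$$a_0=0,\qquad r_1=0.\tag{1}$$

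A relabeling has *list size $L$* if, for each fixed sample and fixed random coins, its output takes at most $L$ values as the world varies.

### A.2 Reduction to Type Rules

**Lemma A.1.** *If no type rule meets a target in a template, then every relabeling of list size $L$ blocks that target with overhead $L$.*

*Proof.* Let $Q$ be a law of $(Z,Y,\hat Y)$ whose $(Z,Y)$-marginal is that of the template. Let $F(Q)$ be the least $\kappa\ge0$ within which $Q$ meets the target. The function $F$ is continuous on the compact set of such laws.

The laws produced by type rules form a compact subset, on which $F$ is positive. Let $2\kappa>0$ be its minimum there. By uniform continuity, there is $\theta>0$ such that $F>\kappa$ at every law within Euclidean distance $\theta$ of the law of a type rule.

Take any rule $\phi$, and write $\phi_a(x)$ for its probability of output $a$. Let $Q_j$ be its law in world $j$. Let $\bar Q$ be the law of the type rule $E[\phi(X)\mid V]$. Put

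$$\zeta_{j,z}=1[W_j=z]-P(Z=z\mid V),\qquad H_{y,a}=P(Y=y\mid V)\,\phi_a(X).$$

Then
$$Q_j(z,y,a)-\bar Q(z,y,a)=E[\zeta_{j,z}H_{y,a}].$$

Fix $z$. Given $V$, the variables $\zeta_{j,z}$ are independent and centered. Hence they are orthogonal, and each has second moment at most $1/4$. Bessel's inequality gives

$$\sum_j\big(E[\zeta_{j,z}H_{y,a}]\big)^2\le\tfrac14E[H_{y,a}^2].$$

The $H_{y,a}$ are nonnegative and sum to one, so their squares sum to at most one. If there are $k$ groups, summing over $z,y,a$ yields

$$\sum_j\|Q_j-\bar Q\|^2\le k/4.$$

Therefore $\phi$ meets the target within $\kappa$ in at most $C=k/(4\theta^2)$ worlds.

Now run all worlds on the same sample $(x_n,y_n)_n$ and with the same coins for both stages. This is possible because the law of the sample does not depend on the world. The imitator receives at most $L$ different inputs, so it returns at most $L$ different rules and succeeds in at most $CL$ worlds. Taking expectations, its success probability averaged over the worlds is at most $CL/M$. ∎

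If a relabeling blocks $(0,\delta,\Gamma)$ with constant $\kappa$, it also blocks $(\varepsilon,\delta,\Gamma)$ for every $\varepsilon\le\kappa/2$, with constant $\kappa/2$. The constants in Lemma A.1 do not depend on the relabeling. So for Theorem 4.1 it suffices to exclude type rules with exact parity.

### A.3 Proof of Theorem 3.1

**Termination.** Let $\mathbf 1_T$ be the vertex of the simplex corresponding to $T$. The potential $\hat E\|q(X)-\mathbf 1_T\|^2$ starts at $2/3$. Projection onto the simplex cannot increase it. So each update lowers it by more than $2\alpha^2-\alpha^2$, and there are at most $\alpha^{-2}$ updates.

There are $12m$ possible updates. Hence, for every $T$, the final $q$ lies in a fixed class $\mathcal Q$ with $|\mathcal Q|\le(13m)^{1/\alpha^2}$.

**Concentration.** Consider the functions $c\,q_a$, $g$ and $g\,1[b(X)\ne Y]$, over all cells $c$, outputs $a$, $q\in\mathcal Q$ and $g\in\mathcal G$. There are at most $8m|\mathcal Q|$ of them, all with values in $[0,1]$. By Hoeffding's inequality, all their sample means are within $\alpha$ of their expectations, except with probability

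$$16m|\mathcal Q|\exp(-2N\alpha^2)\le\beta.$$

Work on this event, which does not depend on $T$. Together with the stopping condition, it gives, for all $z,i,a$,

$$\big|P(\hat Y=a,\,b=i,\,Z=z)-\hat P(T=a,\,b=i,\,Z=z)\big|\le2\alpha.\tag{2}$$

Also, for any event $D$,

$$\left|\frac{\hat P(D,\,Z=z)}{P(Z=z)}-\hat P(D\mid z)\right|\le\frac\alpha\mu.\tag{3}$$

**Parity and abstention.** Summing (2) over $i$ and applying (3) gives

$$|P(\hat Y=a\mid z)-\hat P(T=a\mid z)|\le5\alpha/\mu.$$

So the disparity is at most $\varepsilon+10\alpha/\mu$, and $\mathrm{cov}_z\ge1-\delta-5\alpha/\mu$.

**Harm.** If $\hat Y=1-Y$, then $\hat Y=1-b$ or $b\ne Y$. If $T=1-b$, then $T=1-Y$ or $b\neq Y$. Using (2) for both values of $i$,

$$\begin{aligned}
P(\hat Y=1-Y,\,Z=z)&\le\hat P(T=1-b,\,Z=z)+4\alpha+e_zP(Z=z)\\
&\le\hat P(T=1-Y,\,Z=z)+5\alpha+2e_zP(Z=z).
\end{aligned}$$

By (3), it follows that $\mathrm{err}_z\le\hat P(T=1-Y\mid z)+2e_z+6\alpha/\mu$.

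Put $\hat c=\hat P(T\ne\bot\mid z)$. Feasibility gives $\hat c\ge1-\delta$ and $\hat P(T=1-Y\mid z)\le(1+\eta)e_z\hat c$. Thus

$$\mathrm{err}_z\le\Gamma^*e_z\hat c+6\alpha/\mu\le\Gamma^*e_z\,\mathrm{cov}_z+(5\Gamma^*+6)\alpha/\mu.$$

Since $\Gamma^*\ge2$, all three slacks are at most $8\Gamma^*\alpha/\mu$. ∎

### A.4 Proof of Theorem 4.1(a)

**Template.** Put

$$w=\frac{1-\delta}2,\quad e=wu,\quad t=(1+\eta)(1-\delta)e,\quad d=\delta+t,\quad \pi=w-t,\quad\tau=\pi+e.$$

Take $u$ small enough that $\pi\ge e$. Note that $w+\pi+d=1$.

| Group | Probability | Type $0$ | Type $u$ | Type $1$ | Type $*$ |
|---|---|---|---|---|---|
| $A$ | $1/4$ | $0$ | $w$ | $\pi$ | $d$ |
| $A'$ | $1/2$ | $d$ | $w$ | $\pi$ | $0$ |
| $B$ | $1/4$ | $1-\tau$ | $0$ | $\tau$ | $0$ |

The baseline errors are $e,e,0$, and the base rates are $\tau+d,\tau,\tau$.

**Type rules.** Suppose a type rule meets $(0,\delta,\Gamma)$. By (1), $a_0=0$. Parity between $A$ and $A'$ gives $da_*=0$. Parity between $A'$ and $B$ gives $wa_u=ea_1$.

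Using $r_u\le1-a_u$, the probability of a correct decision in $A$ is

$$\begin{aligned}
w\big(ua_u+(1-u)r_u\big)+\pi a_1&\le w-e+\big(\pi-(1-2u)e\big)a_1\\
&\le1-d-2(1-u)e.
\end{aligned}$$

Since $\mathrm{cov}_A\ge1-\delta$, the selective error of $A$ is at least

$$1-\frac{1-d-2(1-u)e}{1-\delta}=e\left(1+\eta+\frac{2(1-u)}{1-\delta}\right).$$

For small $u$ this exceeds $\Gamma e$. So no type rule meets $(0,\delta,\Gamma)$.

**Relabeling.** Let $N_z$ and $\hat\tau_z$ be the group sizes and base rates in the sample. Put

$$\ell=\min\{\hat\tau_{A'},\hat\tau_B\},\qquad n^*=\max\{0,\lceil N_A(\hat\tau_A-\ell-\varepsilon)\rceil\}.$$

Edit the first $n^*$ samples of type $*$, or all of them if there are fewer. Abstain on the first $\lfloor\delta N_A\rfloor$ edited samples, and set $T=0$ on the remaining ones. Keep $T=Y$ elsewhere. The output depends on the world only through two counts, so the list size is at most $(N+1)^2$.

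**Feasibility.** By the law of large numbers, $n^*/N_A\to(d-\varepsilon)_+$ in probability. The following statements then hold with high probability.

- There are enough samples of type $*$. If $d=0$, then $n^*=0$.
- The acceptance rate of $A$ lies in $[\ell-o(1),\ell+\varepsilon]$, and the other two lie in $[\ell,\ell+o(1)]$. So parity holds.
- If $t>0$, the number of errors is $((t-\varepsilon)_++o(1))N_A<tN_A$. At least $(1-\delta)N_A$ samples of $A$ are decided, so the no-harm constraint holds. If $t=0$, there are no errors.

The abstention constraint holds by construction.

**Optimality.** Any feasible solution makes no errors on $B$. Suppose it makes $f$ errors on $A$ and $f'$ errors on $A'$. Its acceptance rate on $A$ is at least $\hat\tau_A-(\lfloor\delta N_A\rfloor+f)/N_A$. By parity, that rate is at most $\ell+\varepsilon+f'/N_{A'}$.

With high probability $N_{A'}\ge N_A$, and then

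$$f+f'\ge N_A(\hat\tau_A-\ell-\varepsilon)-\lfloor\delta N_A\rfloor.$$

As $f+f'$ is a nonnegative integer, it is at least $(n^*-\lfloor\delta N_A\rfloor)_+$. This is the number of errors of our relabeling. Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.1(b)

**Template.** Choose $d\in[0,\delta)$, or $d=0$ if $\delta=0$. Choose $\lambda\in[0,1+\eta)$, or $\lambda=0$ if $\eta=-1$. Put $s=1+\lambda(1-d)$, take $u<\min\{1/2,1/s\}$, and define

$$w=\frac{1-d}{1+(1-2u)s},\qquad \pi=(1-2u)sw,\qquad e=wu,\qquad\tau=\pi+se.$$

Then $w+\pi+d=1$ and $1-\tau-d=w(1-su)>0$.

| Group | Type $0$ | Type $u$ | Type $1$ | Type $*$ |
|---|---|---|---|---|
| $A$ | $0$ | $w$ | $\pi$ | $d$ |
| $B$ | $1-\tau$ | $0$ | $\tau$ | $0$ |
| $B'$ | $1-\tau-d$ | $0$ | $\tau$ | $d$ |

As $u\to0$, $d\to\delta$ and $\lambda\to1+\eta$, we have $1/w\to\Gamma^*$. Fix the parameters so that $1/w>\Gamma$.

**Type rules.** Suppose a type rule meets $(0,\delta',\Gamma)$. By (1), $a_0=r_1=0$. Parity between $B$ and $B'$ gives $da_*=0$. Parity between $A$ and $B$ then gives $wa_u=sea_1$. Hence

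$$\mathrm{err}_A-u\,\mathrm{cov}_A=(1-2u)wa_u-u\pi a_1+(1-u)dr_*\ge0,$$

because $(1-2u)se=u\pi$. Since $\mathrm{cov}_A>0$, the selective error of $A$ is at least $u=e/w>\Gamma e$. This is a contradiction.

**Relabeling.** Abstain on type $*$. Set $T=1$ on each negative sample of type $u$ independently with probability $(s-1)u/(1-u)$. Keep $T=Y$ elsewhere. This does not depend on the world, so the list size is $1$.

In the population, all three acceptance rates equal $\tau$, and the abstention rates are at most $d$. The selective error is $\lambda e$ in $A$ and zero in the other groups. Each IP constraint therefore either holds strictly in the population or holds on every sample. So the relabeling is feasible with high probability, and Lemma A.1 applies. ∎

### A.6 Proof of Theorem 4.2

For $0<x<1$, expanding and applying the arithmetic–geometric mean inequality gives

$$(1-2u)\Big(1+x-\frac xu\Big)=1+3x-2(1+x)u-\frac xu\le\psi(x)\qquad(u>0).$$

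Equality holds at $u_x=\sqrt{x/(2+2x)}<1/2$.

**(a)** Put
$$w=\frac1{2(1-u)},\qquad e=wu,\qquad\pi=1-w=\frac12-e.$$
Then $(1-2u)e=u\pi$. Group $A$ has mass $w$ on type $u$ and mass $\pi$ on type $1$. Group $B$ has mass $1/2$ on each of types $0$ and $1$. Both base rates are $1/2$, so $T=Y$ is feasible, and hence optimal, with high probability.

Suppose a type rule meets $(\varepsilon,\delta',\Gamma)$. By (1), $\mathrm{acc}_B=a_1/2$, so parity gives $wa_u\ge ea_1-\varepsilon$. Therefore

$$\mathrm{err}_A-u\,\mathrm{cov}_A=(1-2u)wa_u-u\pi a_1\ge-(1-2u)\varepsilon.\tag{4}$$

Divide by $e\,\mathrm{cov}_A$ and use $\mathrm{cov}_A\ge1-\delta'$. This gives

$$\Gamma\ge\frac{u-(1-2u)\xi}{e}=1+(1-2u)\Big(1+2\xi-\frac{2\xi}u\Big).$$

At $u=u_{2\xi}$, the right side equals $1+\psi(2\xi)$. Lemma A.1 with list size $1$ proves the blocking claim.

A rule that knows $Z$ can follow the baseline, except that it abstains with probability $2e$ on the type-$1$ members of $B$. Both acceptance rates are then $\pi$, and neither selective error changes. The abstention rate in $B$ is $e\le u_{2\xi}\le\sqrt\xi$.

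**(b)** Abstain with probability $\delta'$. Otherwise, output $1$ with probability

$$g(p)=\begin{cases}\max\{0,(1+\xi)p-\xi\},&p<1/2,\\ \min\{1,(1+\xi)p\},&p\ge1/2,\end{cases}$$

and output $0$ with the remaining probability.

We have $(1+\xi)p-\xi\le g(p)\le(1+\xi)p$. Since $Z$ is a function of $X$, the mean $E[p(X)\mid z]$ is the common base rate. So all acceptance rates lie in an interval of length $(1-\delta')\xi=\varepsilon$.

Let $\nu=\min\{p,1-p\}$. Given that the rule decides, its error at $x$ is

$$\nu+(1-2\nu)\big((1+\xi)\nu-\xi\big)_+\le(1+\psi(\xi))\,\nu.$$

Every baseline has $e_z\ge E[\nu\mid z]$, which proves the harm bound.

**(c)** Keep group $A$ from (a). Replace $B$ by the mirror image $\bar A$, which has mass $\pi$ on type $0$ and mass $w$ on a type with $p=1-u$. Both base rates are again $1/2$.

A type rule that never abstains has

$$\mathrm{err}_A=e+(1-2u)wa_u+\pi r_1.$$

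Harm factor $\Gamma$ therefore implies $\mathrm{acc}_A\le\pi+(\Gamma-1)e/(1-2u)$. By symmetry, $\mathrm{acc}_{\bar A}\ge1-\pi-(\Gamma-1)e/(1-2u)$. Since $1-2\pi=2e$, parity within $\varepsilon$ requires

$$\Gamma-1\ge(1-2u)\Big(1-\frac\varepsilon{2e}\Big)=(1-2u)\Big(1+\varepsilon-\frac\varepsilon u\Big).$$

Take $u=u_\varepsilon$ and apply Lemma A.1. Here the type determines the group, so this particular bound also holds for rules that know $Z$. ∎

### A.7 Proof of Theorem 4.4

We may assume $\Gamma\ge1$. Group $A$ has mass $w$ on type $u$, and group $B$ has mass $w$ on type $0$. Both have mass $1-w$ on type $1$. Put

$$\gamma=\frac{wu}{1-w+wu}.$$

The baseline's true positive rates are $1-\gamma$ in $A$ and $1$ in $B$. Its true negative rates are both $1$. So its disparity is $\gamma$ under both notions.

Abstaining with probability $\gamma$ on the type-$1$ members of $B$ meets $(0,\gamma,1)$. The relabeling $T=Y$ has no errors and zero disparity whenever both labels appear in both groups, so it is optimal with high probability.

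Suppose a type rule has abstention rate at most $\delta'$ and harm factor $\Gamma$. By (1), $1-\delta'\le\mathrm{cov}_B\le w+a_1$. The harm constraint on $A$ gives $w(1-u)a_u\le\Gamma wu$. The true positive rates are $a_1$ in $B$ and $(1-\gamma)a_1+\gamma a_u$ in $A$. Their difference is

$$\gamma(a_1-a_u)\ge\gamma\Big(1-\delta'-w-\frac{\Gamma u}{1-u}\Big).$$

For small $w$ and $u$, this exceeds $\rho(1-\delta')\gamma$. Lemma A.1 with list size $1$ completes the proof. ∎

### A.8 Proof of Theorem 4.5

**(a)** For a fixed sample, the number of vectors $T$ that differ from $Y$ in at most $K$ places is

$$\sum_{i\le K}\binom Ni2^i\le(6N/K)^K.$$

This bounds the list size. Sections A.6 and A.7 exclude type rules, so Lemma A.1 applies.

**(b)** With high probability, $T=Y$ is feasible, each group has at least $N/3$ samples, and at least $N/3$ labels are negative. The negative samples then have at least $(N/(3K))^K\ge M$ subsets of size $K$.

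In world $j$, abstain on the $j$-th such subset in lexicographic order, and keep $T=Y$ elsewhere. This changes no acceptance rate and creates no error. It respects the budget because $K\le\delta N/3\le\delta N_z$. So it is optimal.

The imitator knows that every abstained sample is negative. It can therefore reconstruct the set of negative samples and read off $j$. ∎

### A.9 Proof of Proposition 4.6

At each $x$, the rule satisfies $P(\hat Y=1\mid x)-P(\hat Y=0\mid x)=2p(x)-1$. Hence

$$P(\hat Y=1\mid x)+\tfrac12P(\hat Y=\bot\mid x)=p(x),$$

and equal base rates give zero disparity.

Let $\nu=\min\{p,1-p\}$ and $\bar\nu=E[\nu\mid z]\le e_z$. The abstention rate of group $z$ is $2\bar\nu\le2e_z$. By Jensen's inequality,

$$\mathrm{err}_z=E[\nu(1-2\nu)\mid z]\le\bar\nu(1-2\bar\nu)\le e_z\,\mathrm{cov}_z.\qquad∎$$
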